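# Worst-Case Optimal Commitment against Satisficing Attackers by One-Sided Zero-Determinant Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero-determinant (ZD) strategies have been proposed as a defense against boundedly rational attackers. We ask whether any other commitment does better in the worst case over satisficing attackers, who may play anything that earns at least as much as certain benchmark behaviors, net of their costs. In every finite stochastic game whose long-run zero-sum values do not depend on the initial state, we construct a one-parameter family of strategies, each enforcing one linear inequality between the two utilities. For every attacker model with finite-state forgiving benchmarks, this same family achieves the supremum of the defender's guarantee over all history-dependent strategies. In repeated games with an $\varepsilon$-optimal attacker, a strategy with one counter attains the optimum. In security games with any number of targets, this optimum is computable exactly in polynomial time, and an exact ZD equality attains it when no target is negligible. In the prisoner's dilemma, Press–Dyson extortion is optimal for small $\varepsilon$. In general repeated games, the optimum can be approximated efficiently for fixed $\varepsilon$, but computing it exactly is NP-hard.

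## I. Introduction

A defender facing persistent attacks can announce a strategy and let the attacker adapt. The strong Stackelberg equilibrium (SSE) gives the best announcement against an attacker who optimizes exactly. It promises nothing when the attacker falls slightly short, since a small loss to the attacker may be a large loss to the defender.

ZD strategies [3] tie the two utilities together by a linear relation, whatever the opponent does. Cheng, Chen and Hong [1] proposed them against boundedly rational attackers. In two-target games, they showed that a memory-one ZD strategy can beat the memory-one SSE strategy when the attacker is nearly stubborn, and loses a bounded amount when it is nearly rational. They left the multi-target problem open. Cheng et al. [2] then studied memory-one ZD strategies with many targets against a best-responding attacker, where the memory-one SSE bounds their performance.

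These works compare two particular defenses. The question behind them is whether linear control is the right response to bounded rationality at all, or whether some other strategy is better. We answer it for a worst-case criterion, allowing the defender arbitrary memory. Our contributions are as follows.

- **One family is optimal for all models.** Suppose that the long-run zero-sum values of the game do not depend on the initial state. We construct strategies $Z_\chi$, $\chi\ge0$, that depend only on the game and $\chi$, and each enforces one linear inequality. For every satisficing attacker with finite-state forgiving benchmarks, no commitment guarantees more than this family does (Theorem 3). The attacker model affects only the choice of the number $\chi$.

- **Explicit solution for an $\varepsilon$-optimal attacker in repeated games.** One counter suffices (Theorem 1). Under a nondegeneracy condition, the loss relative to the unrestricted SSE has order $\sqrt\varepsilon$, with an explicit constant (Theorem 2). The optimum is efficiently approximable for fixed $\varepsilon$, but NP-hard to compute exactly (Theorem 4).

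- **Many targets, and extortion.** For the same attacker, multi-target security games are solvable exactly in polynomial time. An exact ZD strategy is optimal when no target is negligible (Theorem 5). In one two-target game, it earns more against an imperfect attacker than the memory-one SSE earns against a perfect one (Corollary 1). In the iterated prisoner's dilemma (IPD), every Press–Dyson extortion factor is optimal for some $\varepsilon$ (Corollary 2).

The closest idea is Carroll's theorem that linear contracts are worst-case optimal when the agent may have unknown actions [8]. Our upper bound adapts his separation argument. Chassang [9] approximates linear contracts dynamically using an account. Both have monetary transfers. Our defender has none: it must enforce the linear rule through play, and must still leave each benchmark the most that the rule permits.

Optimal commitment against exact best responses in repeated games is studied in [6, 7], and with unknown opponent payoffs in [17]. Enforceable equalities are characterized in [4], and inequalities in the IPD are studied in [5]. In one-shot games, Pita et al. [10] impose a linear bound on the defender's loss as a design rule. Gan et al. [11] treat pure approximate best responses, and Lin and Chen [12] obtain square-root bounds for randomized ones.

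## II. Stochastic Stackelberg Security Game

The game has a finite state set $\mathcal S$, a given initial state, and finite action sets $\mathcal D$ for the defender and $\mathcal A$ for the attacker. In state $s$, simultaneous actions $(i,j)$ give rewards $r_d(s,i,j)$ and $r_a(s,i,j)$ and determine the law of the next state. Both players observe states and actions. Rewards lie in $[-1,1]$, except in the two examples, where rescaling is harmless. A game with one state is *repeated*. The game in [1] is of this kind, since its state only records the previous actions.

Strategies $\sigma$ of the defender and $\tau$ of the attacker may be randomized and may depend on the whole history. Let $U_l^T(\sigma,\tau)$, $l\in\{d,a\}$, be the expected average reward over $T$ stages. The long-run utility is
$$U_l(\sigma,\tau)=\operatorname{Lim}_T U_l^T(\sigma,\tau),$$
where $\operatorname{Lim}$ is any fixed positive linear extension of the ordinary limit to bounded sequences. Our results hold for every such extension.

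For $\chi\ge0$, put
$$f_\chi=\chi r_a-r_d .$$
Let $v_L(\chi,s)$ be the value of the $L$-stage zero-sum game from $s$ in which the attacker maximizes the average of $f_\chi$. It converges as $L\to\infty$ [13].

**Assumption 1.** For every $\chi\ge0$, the limit $v(\chi)=\lim_L v_L(\chi,s)$ does not depend on $s$.

In a repeated game, $v(\chi)$ is the value of the matrix game $f_\chi$. The assumption also holds when the state is the previous action pair and rewards depend on it, because the initial state then affects only the first reward. This covers moving target defense with migration costs. Note that $v$ is 1-Lipschitz.

## III. Boundedly Rational Attacker

We assume that the defender knows some things the attacker is able to do, but not what it will do.

**Definition 1.** A *mode* $b$ consists of:

- a finite automaton, whose memory $q$ is updated deterministically from the observed states and actions;
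- for each pair $(s,q)$, a nonempty finite set $Y(s,q)$ of mixed attacker actions.

A strategy *follows* $b$ if its mixed action always lies in the convex hull of $Y(s,q)$.

A mode defines a Markov decision process (MDP). Its states are the reachable pairs $(s,q)$, and its actions are the joint choices in $\mathcal D\times Y(s,q)$. The mode is *forgiving* if this MDP is weakly communicating [14]. That is, it has a closed set of mutually accessible states, and all other states are transient under every policy.

Let $F(b)$ be the polygon of mean reward pairs $(d,a)$ of the invariant state–action distributions of this MDP. Long-run frequencies are invariant, so $(U_d,U_a)\in F(b)$ whenever the attacker follows $b$.

**Definition 2.** An *attacker model* is a nonempty set $\mathcal B$ of modes with costs $\kappa:\mathcal B\to[0,\infty)$. The attacker's *aspiration* against $\sigma$ is
$$w(\sigma)=\sup\{U_a(\sigma,\pi)-\kappa(b):\ b\in\mathcal B,\ \pi\text{ follows }b\}.$$
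Let $K(\sigma)$ be the closure of the set of pairs $(U_d(\sigma,\tau),U_a(\sigma,\tau))$ over all $\tau$. The defender's *guarantee* and *optimal guarantee* are
$$G(\sigma)=\min\{d:(d,a)\in K(\sigma),\ a\ge w(\sigma)\},\qquad W=\sup_\sigma G(\sigma).$$

Thus the attacker may use any strategy that meets its aspiration. This includes every attacker who maximizes utility minus an unknown nonnegative cost over an unknown strategy set, provided that the benchmarks are available at cost at most $\kappa$.

The following modes are forgiving in repeated games, and also when the state is the previous action pair.

- **$\varepsilon$-rational attacker.** There is one mode, with one memory state, all pure actions, and cost $\varepsilon>0$. The attacker plays any $\varepsilon$-best response. We write $W(\varepsilon)$ for the optimal guarantee.
- **Limited memory.** Every bounded-memory strategy with full support is a mode with singleton sets $Y$. Any collection of these is allowed, with arbitrary costs.
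- **Partly stubborn attacker.** The memory is the last action pair, and $Y$ consists of the mixtures $\lambda j+(1-\lambda)\pi^*(\cdot\mid q)$, $j\in\mathcal A$. Here $\lambda>0$ and $\pi^*$ is a stubborn strategy.

The last attacker, at cost zero, does at least as well as the best such mixture. It differs from the attacker in [1], who mixes $\pi^*$ with an ordinary best response and so does not plan for its own lapses.

## IV. Performance of ZD Strategy

### A. ZD Strategy for the Defender and Its Existence

**Definition 3.** A strategy $\sigma$ is a *one-sided ZD strategy* with parameters $(\chi,c)$ if
$$U_d(\sigma,\tau)\ge\chi U_a(\sigma,\tau)-c\qquad\text{for all }\tau. \tag{1}$$
It is an *exact ZD strategy* if equality always holds.

Every strategy satisfies (1) for large $c$. What matters is the smallest possible $c$, which the next lemma identifies. It follows from the minimax theorem; see [4] for conditions like its second part. The proof is in Appendix A.

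**Lemma 1.** Under Assumption 1, a one-sided ZD strategy with parameters $(\chi,c)$ exists if and only if $c\ge v(\chi)$. In a repeated game, an exact one exists if and only if, in addition, some mixed action $x^+$ satisfies $f_\chi(x^+,j)\ge c$ for all $j$.

The most that mode $b$ can earn under the tightest rule of slope $\chi$ is at most
$$a_\chi(b)=\max\{a:(d,a)\in F(b),\ \chi a-d\le v(\chi)\}.$$
This is a linear program, feasible by Lemma 1. Define
$$\Phi(\chi)=\chi\,\sup_{b\in\mathcal B}\big[a_\chi(b)-\kappa(b)\big]-v(\chi). \tag{2}$$
The next lemma, proved in Appendix B, limits all commitments.

**Lemma 2.** Under Assumption 1, every attacker model satisfies $W\le\sup_{\chi\ge0}\Phi(\chi)$.

### B. ZD Strategy against an $\varepsilon$-Rational Attacker

We begin with repeated games and the $\varepsilon$-rational attacker. Here $F(b)$ is the convex hull $F$ of the stage reward pairs. Writing $a_\chi$ for $a_\chi(b)$, we have $\Phi(\chi)=\chi(a_\chi-\varepsilon)-v(\chi)$.

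Fix $\chi\ge0$ and $c\in[v(\chi),1+\chi]$. Put $e=c-f_\chi$ and $M=2(1+\chi)$, so that $|e|\le M$. Take a basic optimal solution of
$$a_{\chi,c}=\max\{r_a(\mu):\ \mu\in\Delta(\mathcal D\times\mathcal A),\ e(\mu)\ge0\}. \tag{3}$$
It has one of two forms:

- two pairs with $e(i_1,j_1)>0>e(i_2,j_2)$ and $e(\mu)=0$;
- one pair $(i_1,j_1)=(i_2,j_2)$ with $e\ge0$.

Let $x^-$ be an optimal defender action in the matrix game $f_\chi$. The *counter strategy* starts from $z_1=0$ and plays
$$x_t=\begin{cases}x^-,&z_t<-M,\\ i_1,&-M\le z_t<0,\\ i_2,&z_t\ge0,\end{cases}\qquad z_{t+1}=z_t+e(x_t,j_t). \tag{4}$$
Its *exact version* uses a solution with $e(\mu)=0$, and plays the action $x^+$ of Lemma 1 whenever $z_t>M$. The following theorem is proved in Appendix C.

**Theorem 1.** In a repeated game with an $\varepsilon$-rational attacker,
$$W(\varepsilon)=\max_{0\le\chi\le2/\varepsilon}\big\{\chi(a_\chi-\varepsilon)-v(\chi)\big\}.$$
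For a maximizer $\chi$, the counter strategy with $c=v(\chi)$ attains $W(\varepsilon)$.

Suppose also that $x^+$ exists for this $c$, and that $f_\chi\ge v(\chi)$ at some action pair maximizing $r_a$. Then the exact version is an exact ZD strategy and attains $W(\varepsilon)$.

We now compare this with the SSE. Let $v_a$ be the value of the zero-sum game $r_a$. Let $X^*$ and $Y^*$ be the optimal sets of the defender and the attacker in that game. Put
$$\varphi(w)=\max\{d:(d,a)\in F,\ a\ge w\},\qquad V=\varphi(v_a).$$
A best response earns at least $v_a$, so $V$ bounds the SSE utility for every class of defender strategies. It is the unrestricted commitment value [6]. When $v_a<\max r_a$, let $-\theta$ be the right derivative of $\varphi$ at $v_a$, and put
$$\Delta=V-\max_{x\in X^*}\min_{y\in Y^*}r_d(x,y).$$

**Theorem 2.** In a repeated game with $v_a<\max r_a$, $\theta>0$ and $\Delta>0$,
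$$W(\varepsilon)=V-2\sqrt{\theta\Delta\,\varepsilon}+o(\sqrt\varepsilon)\qquad(\varepsilon\to0).$$

The proof is in Appendix D. A steeper line concedes less to the attacker but makes its mistakes more expensive, and the square root balances these two losses.

### C. ZD Strategy in the General Case

Strategy (4) is built for one model. In general there may be infinitely many modes, each needing different treatment, and the defender does not know which the attacker would use. Our main result is that one strategy for each slope serves them all. Its proof is in Appendix E.

**Theorem 3.** Under Assumption 1, for each $\chi\ge0$ there is a strategy $Z_\chi$, depending only on the game and $\chi$, with the following properties.

1. $Z_\chi$ is a one-sided ZD strategy with parameters $(\chi,v(\chi))$.
2. For every forgiving mode $b$, some strategy following $b$ earns $a_\chi(b)$ against $Z_\chi$.

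Consequently, for every attacker model whose modes are forgiving,
$$W=\sup_{\chi\ge0}G(Z_\chi)=\sup_{\chi\ge0}\Phi(\chi).$$

In words, an optimal defender draws a line, enforces it, and otherwise helps the attacker as much as the line allows. For the partly stubborn attacker in a repeated game with any number of targets, $\Phi(\chi)$ is computed by two linear programs. No determinant in $\lambda$ has to be expanded.

### D. Computation

Only the slope remains to be chosen. The next theorem, proved in Appendix F, shows how hard this choice is.

**Theorem 4.** Consider repeated games given by rational reward matrices, with rational $0<\varepsilon\le1$.

1. A counter strategy with guarantee at least $W(\varepsilon)-\eta$ can be found in time polynomial in the input size, $1/\varepsilon$ and $1/\eta$.
2. For each fixed $\varepsilon$, deciding whether $W(\varepsilon)\ge0$ is NP-hard.

## V. Applications

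### A. In Multi-Target Security Games

There are $n\ge2$ targets. In each stage the defender protects a nonempty set of at most $m<n$ targets, and the attacker picks one target. An attack on $j$ yields $(d_j^c,a_j^c)$ if $j$ is protected and $(d_j^u,a_j^u)$ otherwise, where $d_j^c>d_j^u$ and $a_j^c<a_j^u$. Put
$$f_j^c=\chi a_j^c-d_j^c,\qquad f_j^u=\chi a_j^u-d_j^u,\qquad g_j=f_j^u-f_j^c>0.$$
We say that *no target is negligible* at slope $\chi$ if $f_j^u\ge v(\chi)$ for all $j$.

**Theorem 5.** In this repeated game,
$$v(\chi)=\max\left\{\max_j f_j^c,\ \max_{J\neq\emptyset}\frac{\sum_{j\in J}f_j^u/g_j-m}{\sum_{j\in J}1/g_j}\right\}. \tag{5}$$
For rational data and an $\varepsilon$-rational attacker, $W(\varepsilon)$ and an optimal slope can be computed exactly, as algebraic numbers, in polynomial time. If no target is negligible at that slope, an exact ZD strategy is optimal among all strategies.

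The proof is in Appendix G. No target is negligible, at any slope, if some mixed action makes every target no better for the attacker and no worse for the defender than any unprotected target.

The condition also holds at every slope when $n=2$ under the payoff ordering of [1], namely $\min_jd_j^c>\max_jd_j^u$, $a_1^c<a_2^u$ and $a_2^c<a_1^u$. Indeed, protecting target 1 gives $v\le\max\{f_1^c,f_2^u\}=f_2^u$, and symmetrically $v\le f_1^u$. The following game has this ordering.

| $(r_d,r_a)$ | Attack 1 | Attack 2 |
|---|---|---|
| Protect 1 | $(2,0)$ | $(-1,2)$ |
| Protect 2 | $(-3,2)$ | $(0,0)$ |

**Corollary 1.** In this game, for $0<\varepsilon\le2/3$, an exact ZD strategy attains
$$W(\varepsilon)=-\tfrac12+\big(1-\sqrt{3\varepsilon/2}\big)^2.$$
Every memory-one strategy earns at most $6-2\sqrt{10}<-0.32$ against every exact best response. For $\varepsilon\le0.2$, $W(\varepsilon)$ is larger than this.

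So the SSE ceiling on ZD performance in [1, 2] comes from the restriction to memory one. The proofs of both corollaries are in Appendix H.

### B. In the Iterated Prisoner's Dilemma

Let the payoffs be $\mathsf T>\mathsf R>\mathsf P>\mathsf S$, with $2\mathsf R>\mathsf T+\mathsf S$. Here
$$\theta=\frac{\mathsf T-\mathsf R}{\mathsf R-\mathsf S},\qquad\Delta=(1+\theta)(\mathsf R-\mathsf P).$$

**Corollary 2.** Let $0<\varepsilon\le(\mathsf R-\mathsf P)(\mathsf T-\mathsf R)/(\mathsf T-\mathsf S)$. Against an $\varepsilon$-rational opponent, the memory-one extortion strategy of [3] with factor
$$\chi=\sqrt{\theta\Delta/\varepsilon}-\theta$$
is optimal among all strategies, and $W(\varepsilon)=\mathsf P+(\sqrt\Delta-\sqrt{\theta\varepsilon})^2$.

As $\varepsilon$ varies, $\chi$ takes every value in $[1,\infty)$. With payoffs $(5,3,1,0)$, the factor $\chi=3$ is optimal for $\varepsilon=20/121$.

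## VI. Discussion

Under Assumption 1, and for satisficing attackers with forgiving benchmarks, one linear inequality gives the defender all the worst-case protection that any commitment can give. For $\varepsilon$-rational attackers in the security games and the IPD described above, the inequality can be taken to be an equality.

The results have limits. The strategy $Z_\chi$ searches a very long list, and we claim no practical convergence rate for it. The counter strategy is simple, but it need not have bounded recall or induce a regular Markov chain. Games with state-dependent zero-sum values, and games with several attackers, remain open.

## Appendix A: Proof of Lemma 1

By playing optimal $L$-stage strategies in consecutive blocks, the attacker secures $\chi U_a-U_d\ge\min_sv_L(\chi,s)$. Letting $L\to\infty$ shows that $c\ge v(\chi)$ is necessary. The defender secures $\chi U_a-U_d\le v(\chi)$ by playing optimal strategies in blocks of lengths $1,2,3,\dots$.

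Now let the game be repeated. If $x^+$ does not exist, the minimax theorem gives $y$ with $f_\chi(i,y)<c$ for all $i$. Repeating $y$ then breaks the equality.

If $x^+$ exists, update $z_t$ as in (4), and play $x^-$ when $z_t<0$ and $x^+$ otherwise. Then $z_t$ stays bounded. Since the actions in a stage are conditionally independent,
$$\mathbb E\,z_{T+1}=T\,\big(c-\chi U_a^T+U_d^T\big), \tag{6}$$
and equality in (1) follows. ∎

## Appendix B: Proof of Lemma 2

Fix $\sigma$, write $w=w(\sigma)$ and $K=K(\sigma)$, and take $t<t'<G(\sigma)$.

The set $K$ is compact. It is convex because the attacker can draw one of two strategies at the start, and such a draw is equivalent to a behavior strategy. It is disjoint from the quadrant $\{d\le t',\ a\ge w\}$. Strict separation gives $\alpha,\beta\ge0$ with
$$\alpha d-\beta a>\alpha t'-\beta w\quad\text{on }K.$$
Costs are nonnegative, so $K$ contains a point with $a\ge w$. Hence $\alpha>0$. With $\chi_0=\beta/\alpha$,
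$$d>t'+\chi_0(a-w)\quad\text{on }K. \tag{7}$$
Lemma 1 now gives $v(\chi_0)\le\chi_0w-t'<\chi_0w-t$.

If $v(0)\le-t$, then $\Phi(0)\ge t$. Otherwise, continuity gives $\chi\in(0,\chi_0)$ with
$$v(\chi)=\chi w-t.$$
Choose modes $b_k$ and strategies following them, whose utility pairs $(d_k,a_k)$ against $\sigma$ satisfy $a_k-\kappa(b_k)\to w$. Then $\liminf_k(a_k-w)\ge0$. By (7), for large $k$,
$$d_k-t-\chi(a_k-w)>(t'-t)+(\chi_0-\chi)(a_k-w)>0 .$$
Thus $\chi a_k-d_k\le v(\chi)$. Since $(d_k,a_k)\in F(b_k)$, we get $a_\chi(b_k)\ge a_k$. Therefore
$$\Phi(\chi)\ge\chi w-v(\chi)=t.$$
As $t<G(\sigma)$ was arbitrary, the lemma follows. ∎

## Appendix C: Proof of Theorem 1

Consider (4) for any admissible $(\chi,c)$. The counter moves by at most $M$ in a stage. Below $-M$ it cannot decrease, because $e(x^-,j)\ge0$. So $z_t\ge-2M$, and (6) gives
$$U_d^T\ge\chi U_a^T-c-2M/T$$
for every $T$ and every attacker strategy. In the exact version we also have $z_t\le2M$, so equality holds in the limit.

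Let the attacker play $j_1$ when $z_t<0$ and $j_2$ otherwise.

- In the two-pair case, $z_t$ stays in $[-M,M]$. The frequencies of the two pairs therefore converge to the unique weights with $e(\mu)=0$.
- In the one-pair case, that pair is played forever. In the exact version it has $e=0$, so $z_t$ remains zero.

In both cases the attacker earns $a_{\chi,c}$. Hence $w(\sigma)\ge a_{\chi,c}-\varepsilon$, and
$$G(\sigma)\ge\chi(a_{\chi,c}-\varepsilon)-c. \tag{8}$$
Taking $c=v(\chi)$ and applying Lemma 2 gives $W(\varepsilon)=\sup\Phi$.

We have $\Phi(\chi)\le1-\chi\varepsilon$ and $\Phi(0)\ge-1$, so only $\chi\le2/\varepsilon$ matters. Compactness of $F$ and continuity of $v$ make $a_\chi$, and hence $\Phi$, upper semicontinuous. The maximum is therefore attained.

It remains to find an optimal solution of (3) with $e(\mu)=0$ under the additional hypothesis. If an optimal $\mu$ has $e(\mu)>0$, it maximizes $r_a$ without constraint. Mix it with the maximizing pair that has $e\le0$, until $e$ vanishes. The program with the constraint $e(\mu)=0$ thus has the same value, and any basic optimal solution of it will do. ∎

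## Appendix D: Proof of Theorem 2

Put $\Delta(\chi)=V+v(\chi)-\chi v_a$. We use Mills' theorem [18]: for a matrix game $A$ with optimal sets $X^*$ for the minimizer and $Y^*$ for the maximizer,
$$\operatorname{val}(A+sB)=\operatorname{val}(A)+s\min_{X^*}\max_{Y^*}B+o(s)\qquad(s\downarrow0).$$
With $A=r_a$, $B=-r_d$ and $s=1/\chi$, it gives $\Delta(\chi)\to\Delta$.

Concavity of $\varphi$ gives
$$d\le V-\theta(a-v_a)\quad\text{on }F. \tag{9}$$

We claim that $\Delta(\chi)>0$ for every $\chi\ge0$. Otherwise, an optimal $x$ in the game $f_\chi$ satisfies
$$r_d(x,j)\ge V+\chi\big(r_a(x,j)-v_a\big)\quad\text{for all }j.$$
By (9), $r_a(x,j)\le v_a$ for all $j$, so $x\in X^*$. For $y\in Y^*$ we then have $r_a(x,y)=v_a$, and so $r_d(x,y)\ge V$. This contradicts $\Delta>0$. By continuity, $\inf_\chi\Delta(\chi)>0$.

Combining (9) with $\chi a-d\le v(\chi)$ gives $a_\chi\le v_a+\delta$, where $\delta=\Delta(\chi)/(\chi+\theta)$. Hence
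$$\Phi(\chi)\le V-\frac{\theta\Delta(\chi)}{\chi+\theta}-\chi\varepsilon, \tag{10}$$
with equality whenever $(V-\theta\delta,\ v_a+\delta)\in F$.

Since $F$ is a polygon and $\theta>0$, this point lies in $F$ for all large $\chi$. On any bounded range of $\chi$, (10) keeps $V-\Phi(\chi)$ away from zero. For large $\chi$, the loss is $(1+o(1))\theta\Delta/\chi+\chi\varepsilon$. Its minimum is $(2+o(1))\sqrt{\theta\Delta\varepsilon}$. ∎

## Appendix E: Proof of Theorem 3

The construction reviews play in blocks, as in [15], and discards optimistic hypotheses when they fail, as in [16, 17]. Here each review tests both the linear rule and a promise made to the attacker.

**Construction.** Call a defender policy on an automaton *simple* if, at each pair $(s,q)$, it plays a pure action or the uniform distribution. A *candidate of level $k$* consists of:

- an automaton with at most $k$ memory states;
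- two simple policies $\rho_1,\rho_2$ on it;
- a weight $\alpha\in\{0,1/k,\dots,1\}$;
- a *promise* $\omega\in[-4,1]$ that is a multiple of $1/k$.

There are finitely many candidates, say $N_k$. List them in decreasing order of promise.

An *epoch of level $k$* has $H_k=kN_k$ blocks, each of length $L_k=k^3H_k$. To run a candidate for a block, the defender plays $\rho_1$ for $\alpha L_k$ stages and $\rho_2$ for the rest. The automaton's memory is always computed from the entire history. The block *passes* if its realized averages satisfy
$$\bar r_a\ge\omega,\qquad \bar f_\chi\le v(\chi)+3(1+\chi)/k.$$

Each epoch starts with the first candidate. The defender keeps a candidate after a passed block and moves to the next after a failed block. Once the list is exhausted, it plays an optimal strategy of the $L_k$-stage game $f_\chi$ in each remaining block.

The strategy $Z_\chi$ runs through levels $1,2,\dots$. It repeats epochs of level $k$ until their total length is at least $k$ times the length of an epoch of level $k+1$. The unfinished epoch is therefore always a vanishing fraction of the elapsed time. It suffices to bound expected epoch averages up to an error that vanishes as $k\to\infty$.

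**Property 1.** At most $N_k$ blocks of an epoch fail, which is a fraction $1/k$. Every passed block has $\bar f_\chi\le v(\chi)+3(1+\chi)/k$. Every block after the list is exhausted has conditional expected average at most $\max_sv_{L_k}(\chi,s)$. So, against every attacker, the expected epoch average of $f_\chi$ is at most $v(\chi)+o(1)$.

**Property 2.** Fix a forgiving mode $b$. The program defining $a_\chi(b)$ has an optimal point on a vertex or an edge of $F(b)$. Write it as
$$p=\alpha^*p_1+(1-\alpha^*)p_2,$$
where $p_1,p_2$ are vertices of $F(b)$.

In a finite MDP, each extreme invariant state–action distribution is the stationary distribution of a recurrent class of a deterministic stationary policy [14]. So $p_l$ is the mean reward of such a joint policy on a class $R_l$. This class lies in the communicating set of the MDP.

Modify the joint policy outside $R_l$, so that the defender chooses uniformly from $\mathcal D$ and the attacker uniformly from $Y(s,q)$. Since $b$ is forgiving, $R_l$ is accessible from every reachable pair. It is thus the only recurrent class of the resulting chain. The defender's part of this joint policy is a simple policy $\rho_l$. Call the attacker's part $\pi_l$.

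The Poisson equation for this chain writes the centered reward sum as a martingale with bounded increments plus a bounded term. Hence there is a constant $C$, depending on $b$ and $\chi$, such that from every reachable pair
$$\mathbb E\,\Big\|\sum_{t=1}^N(r_d,r_a)_t-Np_l\Big\|^2\le CN\qquad\text{for all }N. \tag{11}$$

Let $k$ be at least the number of memory states of $b$. Fix a *good* candidate of level $k$ that has the automaton of $b$, the policies $\rho_1,\rho_2$, and
$$|\alpha-\alpha^*|\le1/k,\qquad a_\chi(b)-4/k<\omega\le a_\chi(b)-3/k.$$

The attacker can tell from the history which candidate is running. While the good one runs, let it play $\pi_1$ and $\pi_2$ in step with the defender. At other times let it play any element of $Y(s,q)$. This strategy follows $b$.

Consider a block of the good candidate, conditionally on the past. By (11) and Chebyshev's inequality, both realized averages are within $1/k$ of $\alpha p_1+(1-\alpha)p_2$, except with probability at most $2Ck^2/L_k$. They are then within $3/k$ of $p$, so the block passes.

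Hence the good candidate fails during an epoch with probability at most $2Ck^2H_k/L_k=2C/k$. If it does not fail, the defender never moves beyond it in the list. Every passed block then has a promise above $a_\chi(b)-4/k$, and at most a fraction $1/k$ of the blocks fail.

The expected epoch average of $r_a$ is therefore at least $a_\chi(b)-O(1/k)$. This gives $U_a\ge a_\chi(b)$, and Property 1 gives the reverse inequality.

**Conclusion.** Property 2 gives $w(Z_\chi)\ge\sup_b[a_\chi(b)-\kappa(b)]$. Property 1 then gives $G(Z_\chi)\ge\Phi(\chi)$. Lemma 2 completes the proof. ∎

## Appendix F: Proof of Theorem 4

**Approximation.** Define
$$\Psi(\chi)=\max_{(d,a)\in F}\min\{d-\chi\varepsilon,\ \chi(a-\varepsilon)-v(\chi)\}.$$
This function is 3-Lipschitz and is evaluated by two linear programs. Using the point that defines $a_\chi$ shows that $\Psi\ge\Phi$.

Given a maximizer $(d,a)$, take $c=\max\{v(\chi),\chi a-d\}$. By (8), the counter strategy with parameters $(\chi,c)$ guarantees at least $\Psi(\chi)$. It therefore suffices to search a grid of spacing $\eta/3$ in $[0,2/\varepsilon]$.

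**Hardness.** We reduce from 3-SAT, adapting the device of [19, 20] for forcing integrality with one product. Given a formula in $N$ variables, introduce nonnegative unknowns $x_0$, $\xi_i$ and $\xi_{ik}$ for $1\le i<k\le N$. Put
$$\ell=\sum_i8^{-i}\xi_i,\qquad Q=\sum_i8^{-2i}\xi_i+2\sum_{i<k}8^{-i-k}\xi_{ik}.$$
Impose
$$\xi_i\le x_0,\qquad\xi_i+\xi_k-x_0\le\xi_{ik},\qquad\chi x_0\le\ell,\qquad Q\le\chi\ell.$$
For each clause, also require that its literals sum to at least $x_0$, where the literals are $\xi_i$ and $x_0-\xi_i$.

A satisfying assignment gives a solution with $x_0=1$, $\xi_{ik}=\xi_i\xi_k$ and $\chi=\ell<1$.

Conversely, take a nonzero solution for some $\chi\ge0$. If $x_0=0$, all unknowns vanish, so we may scale to $x_0=1$. Then $Q\le\ell^2$. With $\delta_i=\min\{\xi_i,1-\xi_i\}$, we have
$$\xi_i(1-\xi_i)\ge\delta_i/2,\qquad\xi_{ik}-\xi_i\xi_k\ge\max\{-\xi_i\xi_k,\,-(1-\xi_i)(1-\xi_k)\}\ge-\delta_i .$$
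Thus
$$0\ge Q-\ell^2\ge\Big(\frac12-\frac27\Big)\sum_i8^{-2i}\delta_i .$$
So every $\xi_i$ is $0$ or $1$, and the formula is satisfied.

Each constraint has the form $\chi A(x)\le B(x)$, with linear forms $A$ and $B$ in the unknowns. Build a game with one defender action per unknown and one attacker action per constraint. The rewards $r_a$ and $r_d$ are the coefficients of $A$ and $B$, multiplied by a common positive factor so that they lie in $[-\varepsilon,\varepsilon]$.

Add a defender action $*$ with rewards zero against these attacker actions. Add two attacker actions that give $(r_d,r_a)=(-1,0)$ and $(\varepsilon,\varepsilon)$ against $*$, and zero otherwise.

The first new attacker action ensures $v(\chi)\ge0$. Moreover, $v(\chi)=0$ exactly when the system has a nonzero solution at $\chi$. Since $a_\chi\le\varepsilon$, we have $\Phi(\chi)\le-v(\chi)$. The maximum in Theorem 1 is attained, so $W(\varepsilon)\ge0$ implies satisfiability.

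If the formula is satisfiable, then $v(\chi)=0$ for some $\chi<1$. The pair $(\varepsilon,\varepsilon)$ has $f_\chi\le0$, so $a_\chi=\varepsilon$ and $\Phi(\chi)=0$. ∎

## Appendix G: Proof of Theorem 5

The coverage vectors of mixed actions are exactly the $x\in[0,1]^n$ with $1\le\sum_jx_j\le m$. More coverage only lowers $f_\chi$. As in the usual water-filling argument [21], the defender can hold every target to level $y$ if and only if
$$y\ge\max_jf_j^c\qquad\text{and}\qquad\sum_j\frac{(f_j^u-y)_+}{g_j}\le m.$$
The second condition says that $\sum_{j\in J}(f_j^u-y)/g_j\le m$ for every $J$, which proves (5). It is enough to consider initial segments $J$ of the targets in decreasing order of $f_j^u$.

**Computation.** This order changes at $O(n^2)$ slopes. So $v$ is the maximum of a list of $O(n^3)$ rational functions of $\chi$, of degree $O(n)$ and polynomial bit size.

The polygon $F$ is generated by $2n$ outcomes. Hence $a_\chi$ is the best of $O(n^2)$ options. Each option is an outcome satisfying the constraint, or the point where a segment between two outcomes crosses the line $\chi a-d=v(\chi)$.

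Cut $[0,2/\varepsilon]$ wherever two listed functions cross, an outcome crosses one of the corresponding lines, or two options cross. Between consecutive cuts, $\Phi$ is a fixed rational function. Its maximum is attained at an endpoint, a cut or a critical point, with any sample point serving on a constant piece.

These points are roots of polynomially many univariate polynomials of polynomial degree and bit size. They can be isolated, and the values of $\Phi$ at them compared, in polynomial time [22].

**Exactness.** If no target is negligible, put $x_j=(f_j^u-v(\chi))/g_j\in[0,1]$. By minimality of $v(\chi)$, either $\sum_jx_j=m$ or some $x_j=1$. So $x$ is a coverage vector. It makes $f_\chi$ equal to $v(\chi)$ at every target, and thus serves as $x^+$.

The attacker's largest reward occurs at an unprotected target, where $f_j^u\ge v(\chi)$. Theorem 1 therefore applies. ∎

## Appendix H: Proofs of the Corollaries

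**Corollary 1.** Here $v(\chi)=\chi+\frac12$, $v_a=1$, $V=\frac12$, $\theta=\frac32$ and $\Delta(\chi)\equiv1$. Equality holds in (10) for all $\chi\ge0$. Maximizing at $\chi=\sqrt{3/(2\varepsilon)}-\frac32$ gives the formula, and Theorem 5 gives exactness.

Now let a memory-one defender protect target 1 with probability $p_s$ after the action pair $s$. The attacker faces an MDP on the four pairs. The set of states with the smallest optimal long-run reward is closed under both attacks. If it contains a state with $0<p_s<1$, it contains all four states. Otherwise the attacker earns the maximum reward $2$ there.

In both cases the optimal long-run reward is a constant $2q$, with $\frac12\le q\le1$. The optimality equation [14] therefore has a solution $h$ with $\min h=0$:
$$2q+h_s=\max\{\Lambda_1(p_s),\Lambda_2(p_s)\},$$
where
$$\Lambda_1(p)=p\,h_{11}+(1-p)(2+h_{21}),\qquad\Lambda_2(p)=p(2+h_{12})+(1-p)h_{22}\ge2p.$$

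We claim that $\Lambda_1(p)\ge\Lambda_2(p)$ implies $p\le q$. Let $p_0$ be the probability used at a state with $h_s=0$.

- If $p_0\ge p$, then $2q\ge\Lambda_2(p_0)\ge2p$.
- If $p_0<p$, then $2q\ge\Lambda_1(p_0)\ge\min\{\Lambda_1(0),\Lambda_1(p)\}\ge2p$.

A best response uses nonmaximizing actions with zero frequency. Its long-run frequencies $\mu_{ij}$ therefore satisfy $\mu_{11}\le q(\mu_{11}+\mu_{21})$. Also $\mu_{12}+\mu_{21}=q$, so $\mu_{11}\le1-q$. Hence
$$U_d=2\mu_{11}-2\mu_{21}-q\le\frac{2(1-q)(2q-1)}{q}-q=6-5q-\frac2q\le6-2\sqrt{10}.$$
Finally, $W$ is nonincreasing and $W(0.2)>-0.30$. ∎

**Corollary 2.** Mutual defection is a saddle point of $f_\chi$, so $v(\chi)=(\chi-1)\mathsf P$. Also $v_a=\mathsf P$ and $V=\mathsf P+\Delta$, so $\Delta(\chi)\equiv\Delta$.

Equality holds in (10) for $\chi\ge1$. The stated $\chi$ maximizes the right side of (10) over all $\chi\ge0$, and it is at least $1$ in the stated range of $\varepsilon$. This gives $W(\varepsilon)$.

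The extortion strategy enforces $U_d-\mathsf P=\chi(U_a-\mathsf P)$ against every opponent strategy [3, 23]. Against constant cooperation, the utility pair also lies on the segment from $(\mathsf T,\mathsf S)$ to $(\mathsf R,\mathsf R)$. The opponent therefore earns $a_\chi$, and the guarantee is $\Phi(\chi)=W(\varepsilon)$. ∎
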